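# The Price of Degeneracy in Distributed Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributed simplex algorithms, agents solve a linear program with $d$ rows and $n$ privately held columns by exchanging columns. We determine, up to logarithmic factors, how many columns must be announced when each announcement is chosen by comparing scores computed separately for each column. Programs are scaled so that columns and feasible points have $\ell_1$ norm at most one. For arbitrary real constraint matrices and costs, and a right-hand side drawn uniformly from a cube of side $\sigma$, a new algorithm finds an exact optimum after $O(d\log(n/\sigma)\log^4 n)$ announcements in expectation. Conversely, $\Omega(d\min\{d,\log(1/\sigma)/\log d\})$ announcements are necessary for $n=d^{O(\log d)}$ and $\sigma$ below a fixed inverse polynomial in $d$. For a degenerate right-hand side, $\Omega(d^2)$ are necessary already for $n=O(d^4)$, so Clarkson's reweighting method is nearly optimal. The local computations are finite but are not shown to be polynomial.

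*Key words:* Distributed Linear Programming, Degeneracy, Communication Complexity, Smoothed Analysis.

## 1 Introduction

A linear program with $d$ rows has an optimal solution supported on $d$ columns, however many columns there are in total. The Distributed Simplex algorithm of Bürger, Notarstefano, Bullo and Allgöwer [8] builds on this fact, as does the constraints consensus algorithm [15]. Agents pass around small sets of original columns until they agree on an optimum. The central difficulty treated in [8] is degeneracy, and lexicographic rules are shown there to ensure agreement in finite time. This leaves a quantitative question. How many columns must be exchanged, and how much of this cost is due to degeneracy?

For exact solutions with arbitrary real data, the best upper bound we know of is $d^2$ columns, up to logarithmic factors. It comes from Clarkson's reweighting method [10], see also [7], which has been adapted to distributed models in [3], [18]. Cutting-plane and interior-point methods can be more economical, but their cost grows with the precision or conditioning of the data [18], [12]. For example, assignment problems with polynomially bounded integer costs need only near-linear communication [5]. The exact oracle method of [11] is independent of the right-hand side, but its bound is quadratic in $d$ and involves a condition number of the columns.

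The known lower bounds concern other quantities. They count rounds in fixed dimension [3], or bits amounting to about $d$ dense columns [18], [12]. A gap between $d$ and $d^2$ also appears in the two-party problem studied in [6].

This paper makes two contributions. The first is an algorithm whose cost depends only on the degeneracy of the optimal basis, apart from a factor $\log^4 n$. If the right-hand side is generic at resolution $\sigma$, it announces about $d\log(1/\sigma)$ columns, however ill-conditioned the matrix and the costs may be. The second is a matching lower bound. Up to logarithmic factors, each further bit of primal degeneracy costs $d$ columns until the total reaches $d^2$, whereas ties among the costs are free. The lower bound also applies to the number of agents that must transmit in any synchronous algorithm with one column per agent.

Our methods borrow from several sources. The algorithm follows a central path related to the John ellipsoid and to the barriers of Vaidya [17] and of Lee and Sidford [14]. The new ingredient is a random threshold that gives most columns weight exactly zero along the entire path. Its analysis uses the classical Rademacher–Menshov chaining argument. Perturbing only part of the data was used for the sequential simplex method in [13]. The lower bound combines nested constraints in the spirit of [9], [3] with ideas from hidden pointer chasing [2] and cheat sheets [1]. We do not address the conjecture of [8] on the running time of their own algorithm, nor the two-party question of [6].

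Section 2 gives a motivating example, and Section 3 states the model and the main theorem. Section 4 develops the path, and Section 5 turns it into a distributed algorithm. Section 6 proves the lower bound. Section 7 treats programs with integer constraints.

## 2 A Motivating Example: Degeneracy in the Multi-Agent Assignment

Assigning $N$ agents to $N$ tasks is a linear program with $d=2N-1$ independent rows and up to $N^2$ columns. Only $N$ variables of a feasible basis are positive, so the program is *primal degenerate*. If several assignments are optimal, it is also *dual degenerate*. The algorithm of [8] handles both phenomena by lexicographic rules, which amount to infinitesimal perturbations of the right-hand side and of the costs.

The two perturbations play different roles. The right-hand side can be moved by an inverse polynomial in $N$ without harm (Section 7). Real costs admit no such margin, because two assignments can have arbitrarily close values. This suggests studying programs whose right-hand side is generic at a prescribed resolution, while all other data are arbitrary.

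## 3 Set-Up and Main Result

Let $n\ge d\ge2$. Logarithms are natural unless a base is shown. We consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \mathbf 1^Tx\le1,\quad x\ge0, \tag{1}$$

where $A\in\mathbb R^{d\times n}$, every column satisfies $\|A_h\|_1\le1$, and $\|b\|_1<1$. A standard-form program with known bounds on its columns and on an optimal solution can be scaled to this form. The pairs $(c_h,A_h)$ are the *private* columns.

Put $m=d+1$, $a_h=(A_h,1)$ and $\beta=(b,1)$. As in [8], we use the big-M method. The *public* set $\mathbb K_0$ consists of the slack column $(0,1)$ with cost $0$ and the artificial columns $(\pm e_i,1)$ with cost $M$. Let $\mathbb H$ be the set of all private and public columns. The program

$$\mathrm{OPT}=\min\Big\{\sum_{h\in\mathbb H}c_hx_h:\ \sum_{h\in\mathbb H}x_ha_h=\beta,\ x\ge0\Big\} \tag{2}$$

is feasible and bounded. For all sufficiently large $M$, an optimal solution of (2) either solves (1) or uses an artificial column, in which case (1) is infeasible.

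**Definition 3.1 (Selection Protocol)** *The private columns carry labels $1,\dots,n$. All agents know $n$, $d$ and $b$, and they share random bits. In one step, every column receives a score that depends only on its label, its own data, the common information and the earlier announcements. The column of highest score is announced, with ties broken by label. The output is computed from the common information and the announcements.*

A step is one max-consensus in which each message carries a single column. A score of $-\infty$ means that a column does not volunteer. Simplex pricing, cutting-plane methods and weighted sampling can all be expressed in this way.

**Definition 3.2 (Degeneracy Index)** *For a feasible basis $\mathbb B$ of (2) with basic solution $x$, let*

$$\chi_{\mathbb B}=-\log\Big(|\det(a_h)_{h\in\mathbb B}|\prod_{h\in\mathbb B}x_h\Big).$$

*The index $\chi$ is the least $\chi_{\mathbb B}$ among the bases whose basic solution is optimal for all large $M$.*

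A basis has $\chi_{\mathbb B}=\infty$ exactly when it is primal degenerate. Since $\|a_h\|_2\le\sqrt2$ and $\sum x_h=1$, we always have $\chi\ge m\log(m/\sqrt2)\ge m/2$.

**Theorem 3.3 (The Price of Degeneracy)**

*(i) There is a selection protocol that always solves (1) and takes $O(\chi\log^4n)$ steps in expectation. If $b$ is uniform on a cube of side $\sigma$ inside the open $\ell_1$ unit ball, then for all $A$ and $c$ the expected number of steps is $O(d\log(n/\sigma)\log^4n)$.*

*(ii) There is a selection protocol that always solves (1) and takes $O(d^2\log^2n)$ steps in expectation.*

*(iii) There is an absolute constant $C$ such that the following holds for $d\ge240$ and integers $1\le k\le d/6$. There is a distribution of $(A,c)$, with $n=d^{O(\log d)}$, on which every protocol with fewer than $kd/4000$ steps finds the optimal value with probability less than $3/4$. This holds for every $b$ with $\|b\|_1\le d^{-Ck}$. For $b=0$, one can take $n=O(d^4)$.*

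Part (ii) is a variant of Clarkson's result, included for completeness. For $b$ uniform on $[0,\sigma]^d$ with $\sigma\le d^{-C-1}$, and $n$ as in (iii), the three parts show that the worst-case expected number of announcements is

$$d\cdot\min\{\log(1/\sigma),\,d\}$$

up to factors polylogarithmic in $d$.

## 4 A Sparse Central Path

In this section $M\ge\max\{1,\|c\|_\infty\}$ is a real number, and $\mathbb K_0\subseteq\mathbb G\subseteq\mathbb H$. Every column has a *mark* $\theta_h$. Public columns have mark $8$, and private columns have arbitrary marks in $[1,2]$.

Let $z=(y,Q)$, where $y\in\mathbb R^m$ and $Q$ is positive definite. Define

$$s_h=c_h-a_h^Ty,\qquad v_h=a_h^TQa_h,\qquad q_h=\theta_hv_h/s_h^2,$$

with $q_h=\infty$ if $s_h\le0$. We call $q_h$ the *load* of $h$. It is at most one when the ellipsoid with center $y$ and shape $\theta_hQ$ satisfies the dual constraint of $h$. We also write

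$$u_h=\log q_h,\qquad \omega_h=\max\{u_h,0\},\qquad w_h=\max\{q_h-1,0\}.$$

Let $\Psi(u)=e^u-1-u$ for $u\ge0$ and $\Psi(u)=0$ otherwise, so that $\Psi'(u_h)=w_h$. For $t>0$, on the domain where $s_h>0$ for all $h\in\mathbb G$, put

$$J_t(z)=-t\beta^Ty-\tfrac12\log\det Q+\tfrac12\sum_{h\in\mathbb G}\Psi(u_h).$$

**Lemma 4.1 (Centers)** *The function $J_t$ has a minimizer. Its stationary points are the solutions of*

$$t\beta=\sum_h\frac{w_h}{s_h}a_h,\qquad Q^{-1}=\sum_h\frac{w_h}{v_h}a_ha_h^T. \tag{3}$$

*At such a point, $\sum_hw_h=m$ and $q_h\le2$ for all $h\in\mathbb G$.*

**PROOF.** Differentiation gives (3). In terms of the unit vectors $\hat a_h=Q^{1/2}a_h/\sqrt{v_h}$, its second equation reads

$$\sum_hw_h\hat a_h\hat a_h^T=I. \tag{4}$$

Hence $\sum w_h=m$ and $w_h\le1$.

For existence, note that $\beta$ is interior to the cone of the public columns. Thus $\beta=\sum_{h\in\mathbb K_0}x_h^\circ a_h$ with $x^\circ>0$. Fix a basis $\mathbb B\subset\mathbb K_0$. Hadamard's inequality gives

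$$\det(a_h)_{h\in\mathbb B}^2\,\det Q\le\prod_{h\in\mathbb B}v_h. \tag{5}$$

Therefore, up to an additive constant, $J_t$ is at least

$$\sum_{h\in\mathbb B}\big(tx_h^\circ s_h-\log s_h\big)+\tfrac12\sum_{h\in\mathbb B}\big(\Psi(u_h)-u_h\big).$$

On a sublevel set, $\log s_h$ and $u_h$ are thus bounded for $h\in\mathbb B$, and so are $y$ and $Q$. The definition of $J_t$ then bounds $\det Q$ away from zero and bounds all loads from above. Sublevel sets are therefore compact. □

Write $\varphi(r)=r-1-\log r$ and $R(u',u)=\Psi(u')-\Psi(u)-\Psi'(u)(u'-u)$. With $u_+=\max\{u,0\}$, we have

$$R(u',u)\ge\tfrac12(u'_+-u_+)^2,\qquad R(u',u)\ge\Psi'(u)\,\varphi(e^{u'-u}). \tag{6}$$

The first inequality holds because $\Psi(u)-u_+^2/2$ is convex. The second is the tangent inequality for the convex function $q\mapsto\Psi(\log q)$.

**Lemma 4.2 (Growth)** *Let $z$ solve (3), let $z'$ be in the domain, and put $g=J_t(z')-J_t(z)$. Let $\lambda=\|Q^{-1/2}(y'-y)\|_2$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $X=Q^{-1/2}Q'Q^{-1/2}$. Then:*

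*(i) $2g\ge\sum_hR(u_h',u_h)$;*

*(ii) $g\ge\lambda^2/\big(16(1+\sqrt2\lambda)\big)$, and $g\ge2\varphi(\mu_i^{1/4})$ for all $i$;*

*(iii) if $g\le1/100$, then $u_h-u_h'\le20\sqrt g$ for all $h\in\mathbb G$.*

**PROOF.** Put $\rho_h=s_h'/s_h$ and $\nu_h=v_h'/v_h$. Let $\alpha_{hi}$ be the squared component of $\hat a_h$ along the $i$-th eigenvector of $X$. Then $\sum_i\alpha_{hi}=1$ and $\nu_h=\sum_i\alpha_{hi}\mu_i$, and (4) gives $\sum_hw_h\alpha_{hi}=1$. It follows that

$$\sum_hw_h\log\nu_h-\log\det X=\sum_{h,i}w_h\alpha_{hi}\,\varphi(\mu_i/\nu_h).$$

By (3), $-t\beta^T(y'-y)=\sum_hw_h(\rho_h-1)$. Since $u_h'-u_h=\log\nu_h-2\log\rho_h$, we obtain the identity

$$2g=2\sum_hw_h\varphi(\rho_h)+\sum_{h,i}w_h\alpha_{hi}\,\varphi(\mu_i/\nu_h)+\sum_hR(u_h',u_h). \tag{7}$$

All terms are nonnegative, which proves (i).

We have $v_h/s_h^2\le2$ for all $h$, and $v_h/s_h^2\ge1/8$ when $w_h>0$. Thus $|\rho_h-1|\le\sqrt2\lambda$, and (4) gives $\sum_hw_h(\rho_h-1)^2\ge\lambda^2/8$. The first bound in (ii) now follows from (7) and $\varphi(1+r)\ge r^2/(2+2|r|)$.

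For the second bound, fix $i$. By (6), (7) and $\alpha_{hi}\le1$,

$$2g\ge\sum_hw_h\alpha_{hi}\big[2\varphi(\rho_h)+\varphi(\mu_i/\nu_h)+\varphi(\nu_h/\rho_h^2)\big].$$

The four arguments $\rho_h,\rho_h,\mu_i/\nu_h,\nu_h/\rho_h^2$ have product $\mu_i$, and $r\mapsto\varphi(e^r)$ is convex. Each bracket is therefore at least $4\varphi(\mu_i^{1/4})$.

Finally, let $g\le1/100$. The first bound in (ii) gives $\lambda\le0.53$ and then $\lambda\le5.3\sqrt g$. The second, together with $\varphi(e^{-r})\ge\min\{r^2,1\}/3$ for $r\ge0$, gives $-\log\mu_i\le5\sqrt g$. Hence $u_h-u_h'\le2\sqrt2\lambda+5\sqrt g\le20\sqrt g$. □

By (ii), the system (3) has exactly one solution $z_{\mathbb G}(t)$, which we call the *path* of $\mathbb G$. We use three of its properties.

*Continuity.* For $z=z_{\mathbb G}(t)$ and $z'=z_{\mathbb G}(t')$, optimality of $z'$ gives $g\le|t-t'|\,|\beta^T(y'-y)|=O(|t-t'|\lambda)$. By (ii), $z'\to z$ as $t'\to t$.

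*Locality.* Adding or deleting private columns whose load at $z_{\mathbb G}(t)$ is at most one does not change $z_{\mathbb G}(t)$. Such columns do not contribute to (3).

*Duality gap.* By (3), $x_h=w_h/(ts_h)$ is feasible for (2), and its cost is $\beta^Ty+m/t$.

**Lemma 4.3 (Start of the Path)** *For $t\le t_0=1/(16M)$, every private column has load less than one at $z_{\mathbb K_0}(t)$. Hence all paths coincide on $(0,t_0]$.*

**PROOF.** Let $\lambda_0$ be the least eigenvalue of $Q$, and let $x$ be as above. If $w_h>0$, then $s_h\le\sqrt{8v_h}$. Taking traces in (3), and using $\sum x_h=1$ and $\|a_h\|_2\le\sqrt2$, we get

$$\frac1{\lambda_0}\le\sum_h\frac{tx_hs_h\|a_h\|_2^2}{v_h}\le\frac{4t}{\sqrt{\lambda_0}}.$$

So every column has $\sqrt{v_h}\ge1/(4t)\ge4M$.

A private vector $a_h$ is a convex combination $\sum_j\alpha_ja_j$ of artificial ones. These satisfy $s_j\ge2\sqrt{v_j}$, because $q_j\le2$. Therefore

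$$s_h=c_h-M+\sum_j\alpha_js_j\ge2\sqrt{v_h}-2M\ge\tfrac32\sqrt{v_h},$$

and $q_h\le8/9$. □

The path may cross arbitrarily many scales of $t$. The next lemma shows that, nevertheless, few columns ever become substantially overloaded. Put $\ell=\lceil\log_2n\rceil$.

**Lemma 4.4 (Total Overload)** *Let $\mathbb B$ be a basis whose basic solution is optimal for (2), and let $V=1+m\log4+\chi_{\mathbb B}$. Along the path of $\mathbb H$,*

$$\sum_{h\ \mathrm{private}}\ \sup_{t>0}\omega_h(t)^2\le8V(\ell+1)^2.$$

**PROOF.** Assume $V<\infty$. Let $y^*$ be an optimal dual solution of (2), and put

$$\Phi(t)=\min J_t+t\,\mathrm{OPT}-m\log t.$$

We first show that the range of $\Phi$ has length at most $V$. At $y=y^*-e_m/t$ and $Q=I/(16t^2)$, all loads are at most one. Hence $\Phi(t)\le1+m\log4$.

In the other direction, let $x^*$ be the basic solution of $\mathbb B$. Then $\mathrm{OPT}-\beta^Ty=\sum_{h\in\mathbb B}x_h^*s_h$. On the path $v_h\le2s_h^2$, so (5) gives

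$$\Phi(t)\ge\log|\det(a_h)_{h\in\mathbb B}|+\sum_{h\in\mathbb B}\big(tx_h^*s_h-\log(\sqrt2\,ts_h)\big)\ge-\chi_{\mathbb B}.$$

The last step uses $xr-\log r\ge1+\log x$.

Next we show that

$$\|\omega(t)-\omega(t')\|_2^2\le8\big(\Phi(t)-\Phi(t')\big)\qquad\text{for }t\le t'. \tag{8}$$

Let $z_{\mathbb H}(t)=(y,Q)$ and $r=t/t'$. Consider the contracted point $\tilde z=(y^*+r(y-y^*),\,r^2Q)$. Since $y^*$ is dual feasible, $\tilde s_h\ge rs_h$, and hence $\tilde u_h\le u_h$. By (6),

$$J_{t'}(\tilde z)+t'\mathrm{OPT}-m\log t'=\Phi(t)-\tfrac12\sum_h\big(\Psi(u_h)-\Psi(\tilde u_h)\big)\le\Phi(t)-\tfrac14\|\omega(t)-\tilde\omega\|_2^2.$$

By Lemma 4.2(i) and (6), the left side is at least $\Phi(t')+\frac14\|\tilde\omega-\omega(t')\|_2^2$. This proves (8).

We finish by chaining. The function $\Phi$ is continuous and nonincreasing. Let $V'=\Phi(t_0)-\inf\Phi\le V$, and choose $t_0\le t_1\le\dots\le t_{2^\ell-1}$ with $\Phi(t_i)=\Phi(t_0)-iV'2^{-\ell}$.

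For $0\le j<\ell$, let $\delta_{jh}$ be the largest value of $|\omega_h(t_{i+2^j})-\omega_h(t_i)|$ over multiples $i$ of $2^j$ with $i+2^j<2^\ell$. Summing (8) over these disjoint intervals gives $\sum_h\delta_{jh}^2\le8V$.

Every index interval $[0,i]$ is a union of such dyadic intervals with distinct lengths. By (8), every $\omega(t)$ with $t\ge t_0$ lies within $\sqrt{8V/n}$ of some $\omega(t_i)$. For private $h$, Lemma 4.3 gives $\omega_h=0$ on $(0,t_0]$, so

$$\sup_t\omega_h(t)\le\sum_{j<\ell}\delta_{jh}+\sqrt{8V/n}.$$

Taking Euclidean norms over the $n$ private columns proves the lemma. □

## 5 The Distributed Path Algorithm

### 5.1 Algorithm Definition

Put $\kappa=1+1/(100\ell)$. Each private column independently draws a level $l_h\in\{0,\dots,\ell\}$, with $\Pr(l_h=i)=2^{-i-1}$ for $i<\ell$ and $\Pr(l_h=\ell)=2^{-\ell}$. Its mark is $\theta_h=\kappa^{l_h}\in[1,2]$.

The *touch time* of a private column $h$ on the path of $\mathbb G$ is

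$$\tau_h(\mathbb G)=\inf\{t>0:\ q_h(z_{\mathbb G}(t))\ge1\}.$$

It is defined whether or not $h\in\mathbb G$. Let $\mathcal T(\mathbb G)$ list the private columns of $\mathbb G$ with finite touch time, ordered by touch time and then by label.

> **Algorithm 1** `Distributed Path`
>
> 1. Set $\mathbb K\leftarrow\mathbb K_0$.
> 2. While some $h\notin\mathbb K$ has $\tau_h(\mathbb K)<\infty$, announce the one with the least touch time and add it to $\mathbb K$.
> 3. Return the lexicographically least optimal solution of (2) restricted to $\mathbb K$.

The system (3) is semialgebraic. Touch times can therefore be compared by quantifier elimination [4], using finitely many arithmetic operations and comparisons. Each outcome is eventually constant as $M\to\infty$, so the agents can treat $M$ as a symbol. There are finitely many subsets and mark vectors. Hence one large real $M$ reproduces all these decisions, and we fix it for the analysis.

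### 5.2 Correctness and Complexity Analysis

**Theorem 5.1 (Correctness)** *Algorithm 1 adds exactly the columns of $\mathcal T(\mathbb H)$, in order, and returns an optimal solution of (2).*

**PROOF.** Let $\tau$ be the least touch time in some iteration. By Lemma 4.3, $\tau>t_0$. For $t\le\tau$, every column outside $\mathbb K$ has load at most one at $z_{\mathbb K}(t)$. By locality, $z_{\mathbb K}(t)=z_{\mathbb H}(t)$ for these $t$. So the announced column is the first entry of $\mathcal T(\mathbb H)$ outside $\mathbb K$.

At termination, the two paths agree for all $t$. The duality gap shows that $\mathbb K$ supports a solution of cost at most $\mathrm{OPT}+m/t$ for every $t$. □

Lemma 4.4 does not bound the number of columns that are barely touched. The random marks make such columns rare.

**Lemma 5.2 (Raising a Mark)** *Suppose that a private column $h$ with $l_h<\ell$ has load at least one at $z_{\mathbb H}(t)$. After $l_h$ is increased by one, the new path satisfies $\omega_h(t)\ge\xi/800$, where $\xi=\log\kappa$.*

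**PROOF.** Let $J,z$ and $J',z'$ be the objective and its minimizer at time $t$, before and after the change. Let $u$ and $u'$ be the logarithmic loads of $h$ at $z$ and $z'$, both computed with the old mark. Then $0\le u\le\log2$.

Put $g=J(z')-J(z)$, $w'=\Psi'(u'+\xi)$ and $f(r)=\Psi(r+\xi)-\Psi(r)\ge0$. We have

$$2g+2\big(J'(z)-J'(z')\big)=f(u)-f(u').$$

First, this gives $2g\le f(u)\le\xi(2\kappa-1)$, so $g\le1/100$. Second, Lemma 4.2(i) for $J'$ gives $2(J'(z)-J'(z'))\ge R(u+\xi,u'+\xi)$, whence

$$2g\le w'(u-u')-\Psi(u)+\Psi(u').$$

If $u-u'\le\xi/2$, the new value of $\omega_h(t)$ is at least $u'+\xi\ge\xi/2$. Otherwise $\Psi(u')\le\Psi(u)$, and Lemma 4.2(iii) yields

$$(u-u')^2\le400g\le200\,w'(u-u').$$

Thus $w'\ge\xi/400$. Since $w'\le1$, the new value is $\log(1+w')\ge\xi/800$. □

**PROOF of Theorem 3.3(i).** Fix a private column $h$ and condition on all other marks. Since $\Pr(l_h=i)\le2\Pr(l_h=i+1)$ for $i<\ell$, Lemma 5.2 gives

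$$\Pr\big(h\in\mathcal T(\mathbb H)\big)\le2^{-\ell}+2\Pr\big(\sup_t\omega_h(t)\ge\xi/800\big).$$

Remove the conditioning and sum over $h$. Lemma 4.4 holds for every choice of marks, so

$$\mathbb E\,|\mathcal T(\mathbb H)|\le1+16V(\ell+1)^2(800/\xi)^2=O(\chi\log^4n).$$

One further step detects termination.

Now let $b$ be uniform on a cube of side $\sigma$. Almost surely, no basis has a zero basic variable. Fix a basis $\mathbb B$ with absolute determinant $\delta\le2^{m/2}$. The affine map from $d$ of its basic variables to $b$ has Jacobian $\delta$. By the Dirichlet integral over the simplex,

$$\mathbb E\big[\mathbf 1_{\{\mathbb B\text{ feasible}\}}\,e^{\chi_{\mathbb B}/2}\big]\le\sigma^{-d}\,\delta^{1/2}\,\frac{\pi^{m/2}}{\Gamma(m/2)}\le3^m\sigma^{-d}.$$

There are at most $(n+2m)^m$ bases. Jensen's inequality gives

$$\mathbb E\chi\le2d\log(1/\sigma)+2m\log(3n+6m).\qquad\square$$

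The algorithm also runs on asynchronous, time-varying directed networks, as considered in [8]. Call $D$ a *flooding time* if every time interval of length $D$ contains, for all agents $i$ and $j$, a chain of updates from $i$ to $j$. Each update in the chain must receive the state produced by the preceding update, or a later state of the same agent. The agents need not know $D$.

Fix a budget $S$. Each agent stores and transmits a list of at most $S$ marked columns, initially empty. At an update, it forms the set $\mathbb G$ of public, own, stored and received columns, and keeps the first $S$ entries of $\mathcal T(\mathbb G)$.

**Proposition 5.3 (Asynchronous Networks)** *From time $D\min\{S,|\mathcal T(\mathbb H)|\}$ on, every agent holds $\mathcal T(\mathbb H)$, truncated to $S$ entries. If this list is shorter than $S$, then together with $\mathbb K_0$ it supports an optimal solution.*

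**PROOF.** Suppose $\mathbb G$ contains the first $j$ entries of $\mathcal T(\mathbb H)$. By locality, the paths of $\mathbb G$ and $\mathbb H$ agree up to the $j$-th touch time. Hence $\mathcal T(\mathbb G)$ begins with the same $j$ entries. If $\mathbb G$ contains all entries, the two lists are equal.

An agent therefore never loses a correct prefix. Once all agents hold $j<S$ correct entries, the owner of the next entry inserts it, and it reaches everyone within time $D$. The last claim follows from Theorem 5.1. □

By Markov's inequality, a budget $S=O(\varepsilon^{-1}\chi\log^4n)$ suffices with probability $1-\varepsilon$.

### 5.3 Discussion: Degenerate Programs and Clarkson's Method

For $\chi=\infty$, the preceding bound is void. We then use reweighting [10], [7].

**PROOF of Theorem 3.3(ii).** Let $y(\mathbb K)$ be the lexicographically largest optimal dual solution for the columns $\mathbb K\supseteq\mathbb K_0$. The point $y(\mathbb H)$ is determined by a set $\mathbb B$ of at most $m$ dual constraints. If $y(\mathbb K)\ne y(\mathbb H)$, then $y(\mathbb K)$ violates one of them.

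Start with $\mathbb K=\mathbb K_0$, and give each private column the probability $2^{-\ell}$. In each iteration, every column violated by $y(\mathbb K)$ volunteers with its current probability and then doubles it. All volunteers are announced and added to $\mathbb K$. No column is violated more than $\ell+1$ times. Hence $y(\mathbb K)=y(\mathbb H)$ after $m(\ell+1)$ iterations.

Fix one of the at most $(n+2m)^m$ basic dual points $y$. Let $Z(y)$ be the sum of the probabilities of all trials made so far by columns that $y$ violates. The point $y$ can be current only if all these trials failed. The probability that $Z(y)$ ever reaches $\lambda$ without a success is at most $e^{-\lambda}$, since $e^{Z(y)}\mathbf 1_{\{\text{no success}\}}$ is a supermartingale.

Take $\lambda=(m+1)\log(n+2m)$. With probability at least $1-1/n$, every current point has $Z(y)<\lambda$. Any such iteration has at most $\lambda+1$ volunteers in expectation, because a column's current probability is $2^{-\ell}$ plus the sum of its earlier ones. The exceptional event contributes at most $n$ volunteers. The expected total is $O(m\ell\lambda)$. □

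## 6 A Matching Lower Bound

We construct a system of linear inequalities in $d$ variables. Its inequalities will be the columns of (1). The notation of this section is independent of Sections 4 and 5.

The system has $k$ stages. Each stage confines the same $\Theta(d)$ working variables to intervals, one of which has length zero. That interval forces the address of the next stage. All other addresses hold decoys, and a random shift prevents a single genuine inequality from recognizing itself.

### 6.1 The Construction

Put $s=d-3k$, $W=128d^2$ and $\gamma_j=8^{k-j}$. Fix a *parent* $\pi(f)\in\{0,\dots,f-1\}$ for each $f\in\{1,\dots,k\}$. Let $P(0)=\emptyset$ and $P(f)=P(\pi(f))\cup\{f\}$. We use two choices:

- In the *flat* choice, $\pi(f)=0$.
- In the *binary* choice, $\pi(f)$ is obtained by clearing the lowest nonzero bit of $f$.

*Hidden data.* For each $f$, draw independently a uniform *address* $a_f\in\{1,\dots,W\}$ and a uniform *shift* $\mu_f\in\{1,\dots,\gamma_{\pi(f)}\}$. Put $\bar\mu_j=\sum_{f\in P(j)}\mu_f$.

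For each stage $j=0,\dots,k-1$, call $i\in\{1,\dots,s\}$ *fresh* if $i\notin\{i_0,\dots,i_{j-1}\}$. Draw $i_j$ uniformly among the fresh coordinates. Draw independent uniform signs $\epsilon_{ji}=\pm1$ for the other fresh coordinates, and put $\epsilon_{ji}=0$ for all remaining $i$. Define

$$o_{0i}=0,\qquad o_{j+1,i}=o_{ji}+\epsilon_{ji}\gamma_j/2.$$

Let $I_{ji}$ be the interval with center $o_{j+1,i}$, of length $0$ if $i=i_j$ and of length $\gamma_j$ otherwise.

Put $C_{fi}=o_{\pi(f),i}+\bar\mu_{\pi(f)}$. Summing two geometric series gives

$$|o_{j'i}+\bar\mu_j-C_{fi}|\le\big(\tfrac47+\tfrac87\big)\gamma_{\pi(f)}<2\gamma_{\pi(f)}\qquad\text{for }f\in P(j),\ j'\ge\pi(f). \tag{9}$$

*Inequalities.* The variables are $y_1,\dots,y_s$ and $p_f,q_f,r_f$ for $1\le f\le k$. Define the affine functions

$$E_{f,a}=q_f-2ap_f+a^2,\qquad S_{j,\alpha}=8\sum_{f\in P(j)}\gamma_{\pi(f)}E_{f,\alpha_f},$$

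where $\alpha\in\{1,\dots,W\}^{P(j)}$. For each stage $j$, each $\alpha$ and each $i$, there are two inequalities:

$$\begin{aligned} y_i+\sum_{f\in P(j)}r_f&\ \ge\ L-S_{j,\alpha},\\ y_i+\sum_{f\in P(j)}r_f+\frac{\gamma_j}{4W^2}E_{j+1,a'}&\ \le\ U+S_{j,\alpha}.\end{aligned} \tag{10}$$

Their labels consist of $(j,\alpha,i)$ and the side. The private datum of the lower inequality is its *constant* $L$. The upper inequality has a constant $U$ and a *pointer* $a'$. These are chosen as follows.

- If $\alpha_f=a_f$ for all $f\in P(j)$, the pair is *genuine*, and $[L,U]=I_{ji}+\bar\mu_j$.
- Otherwise it is a *decoy*. Let $f$ be the least index with $\alpha_f\ne a_f$. Then $L-C_{fi}$ and $U-C_{fi}$ are independent uniform integers in $[-3\gamma_{\pi(f)},3\gamma_{\pi(f)}]$.
- The genuine pair with $i=i_j$ has pointer $a_{j+1}$. All other pointers are independent and uniform on $\{1,\dots,W\}$.

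Finally, we add the fixed inequalities

$$E_{k,a}\ge1\qquad\text{for }W/2<a\le W. \tag{11}$$

**Lemma 6.1 (Gap)** *If $a_k\le W/2$, the system (10), (11) has a solution with all entries at most $Y=8^kW^2$ in absolute value. Otherwise, every point violates some inequality by at least $1/(1+\Lambda)$, where*

$$\Lambda=\prod_{f=1}^k\big(72kW^2\cdot8^{\,f-1-\pi(f)}\big).$$

**PROOF.** Set $y_i=o_{ki}$ and $(p_f,q_f,r_f)=(a_f,a_f^2,\mu_f)$. Then $E_{f,a}=(a-a_f)^2$, so the pointer term in (10) lies in $[0,\gamma_j/4]$.

A genuine pair has $S_{j,\alpha}=0$. If $i=i_j$, both inequalities hold with equality. If $i\ne i_j$, then $y_i$ is within $\gamma_j/14$ of the center of $I_{ji}$, and both inequalities hold.

A decoy with first wrong index $f$ has $S_{j,\alpha}\ge8\gamma_{\pi(f)}$. By (9), its constants are within $5\gamma_{\pi(f)}$ of $y_i+\bar\mu_j$, so it is satisfied too. If $a_k\le W/2$, then (11) also holds.

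Conversely, suppose a point violates no inequality by more than $\eta\ge0$. Put

$$Z_j=\max\Big\{\eta,\ \max_{1\le f\le j}\gamma_{\pi(f)}E_{f,a_f}\Big\},\qquad Z_0=\eta.$$

The genuine pair with $i=i_j$ has $L=U$. Subtracting its two inequalities gives

$$\frac{\gamma_j}{4W^2}E_{j+1,a_{j+1}}\le2S_{j,\alpha}+2\eta\le18kZ_j.$$

Hence $Z_{j+1}\le72kW^2\,8^{\,j-\pi(j+1)}Z_j$, and so $E_{k,a_k}\le\Lambda\eta$. If $a_k>W/2$, then (11) gives $1-\eta\le\Lambda\eta$. □

Collect the variables in a vector $\zeta\in\mathbb R^d$. Divide each inequality by $32\cdot8^kW$ and write it as $A_h^T\zeta\le c_h$. Then $\|A_h\|_1\le1$. Add the columns $\pm e_i$ with cost $Y$. This defines an instance of (1), whose optimal value we denote by $\mathrm{val}(b)$.

Put $\eta_1=1/(32\cdot8^kW(1+\Lambda))$, and suppose that

$$\|b\|_1\le\eta_1/(8Y). \tag{12}$$

If $a_k\le W/2$, weak duality gives $\mathrm{val}(b)\ge-Y\|b\|_1\ge-\eta_1/8$. If $a_k>W/2$, strong duality gives

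$$\mathrm{val}(0)=\max\{z\le0:\ A^T\zeta+z\mathbf 1\le c\text{ for some }\zeta\}\le-\eta_1.$$

Scale an optimal solution for $b=0$ by $1-\|b\|_1$, and supply $b$ through the columns $\pm e_i$. This shows that $\mathrm{val}(b)\le-3\eta_1/4$. Under (12), the optimal value therefore determines whether $a_k\le W/2$.

For the flat choice, $n=O(d^2W)=O(d^4)$, and $b=0$ satisfies (12).

For the binary choice, $|P(j)|\le1+\log_2k$, so $n=d^{O(\log d)}$. Moreover, $\sum_f(f-\pi(f))\le k(1+\log_2k)$, so $\Lambda=d^{O(k)}$. Thus (12) holds whenever $\|b\|_1\le d^{-Ck}$, for an absolute constant $C$.

### 6.2 Analysis of an Arbitrary Protocol

**PROOF of Theorem 3.3(iii).** Suppose a protocol with $T\le d^2$ steps decides whether $a_k\le W/2$ with probability at least $3/4$. By fixing its random bits, we may assume that it is deterministic.

Put $N=\lfloor d/240\rfloor$. Let $N_j$ be the number of distinct genuine inequalities of stage $j$ that the protocol announces. We show that

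$$\Pr(N_j\ge N)\ge1/8\qquad\text{for }0\le j<k. \tag{13}$$

Then $T\ge\sum_j\mathbb EN_j\ge kN/8\ge kd/3840$, as required.

*The null instance.* Fix $j$. Condition on the *past*: the addresses and shifts with index at most $j$, and the coordinates and signs of the stages before $j$.

Call $g$ a *frontier index* if $\pi(g)\le j<g<k$. For every stage $j'>j$, the set $P(j')$ contains exactly one frontier index. For a frontier index $g$ and an address $a$, let *block* $(g,a)$ consist of all labels $(j',\alpha,i)$, on either side, such that

$$g\in P(j'),\qquad\alpha_g=a,\qquad\alpha_f=a_f\ \text{ for all }f\in P(\pi(g)).$$

The blocks are disjoint and are determined by the past.

The *null instance* is generated by the rules above, with two changes. First, every fresh coordinate of stage $j$ receives a sign, an interval of length $\gamma_j$ and an independent pointer. Second, every block $(g,a)$ is filled as if $g$ were the first wrong index. The null instance is independent of $i_j$ and of all addresses and shifts with index greater than $j$.

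We obtain a true instance by drawing the remaining hidden data and overwriting two kinds of positions: the genuine pair $i_j$ of stage $j$, and the block $(g,a_g)$ for each frontier index $g$.

A *unit* is either a genuine pair of stage $j$ with a fresh coordinate, or a single inequality in a block. Given the past, the units of the null instance are independent of each other and of all its other data.

*The stopped run.* Run the protocol on the null instance. Stop when it ends or when it has announced $N$ distinct genuine inequalities of stage $j$. Let $\phi_e$ be the probability that this stopped run announces a member of unit $e$. Then

$$\sum_{e\text{ a pair}}\phi_e\le N,\qquad\sum_{e\text{ in a block}}\phi_e\le T. \tag{14}$$

Say that replacement data for a member of $e$ *intrude* if they would beat the winner of some step of the stopped run, while no member of $e$ has been announced up to and including that step.

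If $e$ is redrawn independently from its null law, the new data intrude with probability at most $\phi_e$. Indeed, the redrawn instance again has the null law. Its run agrees with the original run until the first intrusion, at which point it announces a member of $e$.

The true run can depart from the stopped run only if an overwritten position is announced in the stopped run, or if some overwriting data intrude. We bound these events in turn, using that there are at least $d/3$ fresh coordinates.

*Overwritten positions.* The coordinate $i_j$ and the addresses $a_g$ are uniform and independent of the null instance. By (14), an overwritten position is announced with probability at most $3N/d+T/W$.

*Intrusion by the pair.* Condition on $i_j$. The true upper inequality has constant $o_{j,i_j}+\bar\mu_j$ and a uniform pointer independent of the null instance. This is the law of a redrawn upper inequality conditioned on the sign $-1$, an event of probability $1/2$. Likewise, the true lower inequality has the law of a redrawn one conditioned on the sign $+1$. Each therefore intrudes with probability at most $2\phi_e$. Averaging over $i_j$ gives a total of at most $12N/d$.

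*Intrusion by a block.* Condition on the null instance and on $a_g$, and consider one inequality $e$ of block $(g,a_g)$, with coordinate $i$. Its true constant is an integer within $3\gamma_{\pi(g)}$ of $C_{gi}$. For a genuine inequality, this follows from (9). For a decoy with first wrong index $f>g$, it follows from

$$|C_{fi}-C_{gi}|<2\gamma_{\pi(g)},\qquad3\gamma_{\pi(f)}\le\tfrac38\gamma_{\pi(g)}.$$

The constant equals $\mu_g$ plus a quantity independent of $\mu_g$. The pointer, if there is one, is uniform, and $\mu_g$ is independent of this quantity and the pointer jointly. Now $\mu_g$ is uniform on $\gamma_{\pi(g)}$ values, while a null constant is uniform on at most $7\gamma_{\pi(g)}$ values. So the conditional law of the true data is pointwise at most $7$ times the null law.

These data therefore intrude with probability at most $7\phi_e$. Summing over $e$ and $g$, and averaging over $a_g$, gives at most $7T/W$.

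*Conclusion.* The two runs differ before the stop with probability at most

$$15N/d+8T/W\le1/8.$$

If they do not differ and $N_j<N$, then the whole true run equals the null run. The output on the null instance is independent of $a_k$, so it is correct with probability $1/2$. Hence $3/4\le\Pr(N_j\ge N)+1/8+1/2$, which is (13). □

The bound does not depend on messages being columns.

**Corollary 6.2 (Arbitrary Messages)** *Consider the instances of Theorem 3.3(iii), with one column per agent, on any synchronous network whose topology does not depend on the data. Allow unbounded messages and shared randomness. If a designated agent finds the optimal value with probability at least $3/4$, then in some execution at least $kd/4000-2$ distinct agents transmit.*

**PROOF.** We simulate the algorithm by a selection protocol. First announce the column of the designated agent. In each later step, every unannounced agent computes the first round in which it would transmit if all other unannounced agents stayed silent. This depends only on its own column, the common information and the announcements. The earliest such agent does transmit in that round, and we announce its column. When nobody volunteers, the output of the designated agent is determined. Thus $T$ transmitting agents require at most $T+2$ steps. □

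## 7 Application to Programs with Integer Constraints

For integer constraints, the perturbation of $b$ can be undone. As in Tardos's theorem on arithmetic complexity [16], the resulting bound does not involve the costs. Unlike that theorem, it depends logarithmically on $b$.

**Corollary 7.1 (Exact Solutions)** *Let $A$ and $b$ be integral, let $\Delta\ge1$ be a known integer bound on the absolute subdeterminants of $A$, and let $c$ be real. A selection protocol solves $\min\{c^Tx:Ax=b,\ x\ge0\}$ exactly, or detects infeasibility or unboundedness, in*

$$O\big(d\,\log^4n\,\log(n\Delta(1+\|b\|_1))\big)$$

*steps in expectation.*

**PROOF.** Put $R=d\Delta$ and $\Gamma=dR\Delta\|b\|_1+1$. By Cramer's rule, every vertex of the feasible set satisfies $R\,\mathbf 1^Tx<\Gamma$. Consider the big-M program with nonnegative variables and constraints

$$Ax+u-v=b,\qquad R\,\mathbf 1^Tx+\mathbf 1^T(u+v)+x_0=\Gamma. \tag{15}$$

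After scaling, it has the form (2). Its subdeterminants are at most $mR\Delta$ in absolute value.

Add to $b$ a uniform vector from $[0,\sigma_0]^d$, where $\sigma_0=1/(m^2R\Delta)$, and run Algorithm 1. Theorem 3.3(i), with $\sigma=\sigma_0/\Gamma$, gives the step count. Almost surely the returned basic solution is nondegenerate, so its basis is dual feasible for all columns.

For the original $b$, each basic variable times the basis determinant is an integer. The perturbation changes this product by at most $d\cdot mR\Delta\sigma_0<1$. The basis is therefore feasible, and hence optimal, for the original $b$.

If its solution has $u+v\ne0$, the given program is infeasible. Otherwise, let $z\le0$ be the dual variable of the last row of (15). If $z=0$, the remaining dual variables certify that $x$ is optimal. If $z<0$, every optimum of (15) has $x_0=0$. An optimal vertex of the given program would be an optimum of (15) with $x_0>0$, so in this case the given program is unbounded. □

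In particular, totally unimodular programs with polynomially bounded integer right-hand sides and arbitrary real costs need $O(d\log^5n)$ announcements in expectation. This class includes the assignment problem of Section 2.

## 8 Conclusions

For selection protocols, the worst-case cost of exact linear programming is governed by primal degeneracy. It is nearly linear in $d$ when the right-hand side is generic at inverse polynomial resolution, whatever the other data are. It rises to $d^2$ as the right-hand side approaches a degenerate position.

Three limitations remain. The constants are large, and we have not shown that touch times can be compared in polynomial time. The lower bound in the intermediate range of $\sigma$ uses quasi-polynomially many columns. It also does not cover agents that own many columns and compare them before speaking.
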